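# The local complexity of convex composite optimization under second-order sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Poliquin (1992) gave a second-order sufficient condition for minimizing $h\circ F$, where $h$ is an arbitrary lower semi-continuous convex function, and asked whether such conditions can support a practical local convergence theory. We answer this question for methods that access $h$ through subproblems solved to first-order stationarity.

Let $F$ be $C^2$, and let the exact penalty function grow quadratically at $\bar x\in\mathbb R^n$ with constant $\gamma$. Let $\kappa\gamma$ bound the Hessians of the Lagrangian. Suppose that for one multiplier the Hessian has at most $\nu$ eigenvalues below $\gamma$ on the lineality space of the critical cone. We give an algorithm that halves an error bound with $O(n^2+n(25\kappa)^\nu)$ convex subproblems, and that converges Q-superlinearly if $\nu=0$. It needs these constants, a start near $\bar x$ and, if $\nu\ge1$, an estimate of the multiplier.

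Conversely, for $\nu\ge1$, $\kappa\ge10^5$ and $n\ge\nu\log_2(2\kappa)$, we construct random problems satisfying the Burke–Poliquin condition on which every method almost surely needs, asymptotically, at least $(\kappa/7200)^\nu/(16\log_2\kappa)$ subproblems per halving of the error. In this model, therefore, their condition guarantees neither superlinear convergence nor a linear rate at a cost polynomial in $n$.

*AMS Subject Classifications:* 90C30, 90C60, 65K05, 49J52.

*Key words:* Convex composite functions, second-order optimality conditions, local convergence, oracle complexity.

## 1. Introduction

We consider the problem

$$\text{minimize}\quad f(x):=h(F(x)),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex, and $F:\mathbb R^n\to\mathbb R^m$ is $C^2$. Fix $\bar x\in\operatorname{dom}f$ and put $\bar z:=F(\bar x)$ and $J:=F'(\bar x)$. The Hessian of the Lagrangian, the multiplier set and the critical cone are

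$$H(x,y):=\sum_i y_i\nabla^2F_i(x),\qquad M(\bar x):=\{y\in\partial h(\bar z):J^Ty=0\},$$

$$D(\bar x):=\{d:\langle y,Jd\rangle\le0\ \ \forall y\in\partial h(\bar z)\}.$$

Extending work of Ioffe [13] and Burke [4], Burke and Poliquin [7, Theorem 4.2] showed that $f$ grows quadratically at $\bar x$ when

$$M(\bar x)\neq\emptyset\quad\text{and}\quad\sup_{y\in M(\bar x)}\langle H(\bar x,y)d,d\rangle>0\quad\text{for all }d\in D(\bar x)\setminus\{0\}.\tag{1.2}$$

The multiplier in (1.2) may depend on the direction, and this freedom is sometimes needed; see also [1].

**Example.** Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at angles $0,\pi/3,2\pi/3$, and let $f(x):=\max_i\{3\langle u_i,x\rangle^2-2|x|^2\}$. Then (1.2) holds at $0$, where the critical cone is $\mathbb R^2$. Yet every Hessian $H(0,y)$ with $y\in M(0)$ has negative trace.

The motivation of [7] was algorithmic. Its Section 7 asks how this kind of second-order structure can guide the design of algorithms, and whether a practical local theory exists at all for general problems of the form (1.1).

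Much has since been learned for special $h$. In nonlinear programming, stabilized SQP converges superlinearly when one multiplier satisfies the classical sufficient condition [11]. Under quadratic growth and the Mangasarian–Fromovitz condition, Anitescu proved linear convergence of SQP [1] and superlinear convergence of a method with nonconvex subproblems [2]. There are superlinear methods for piecewise linear-quadratic $h$ [5, 12] and for semidefinite constraints [3], and their analysis uses the structure of $h$. For arbitrary $h$, the results known to us assume more than growth: weak sharp minima [6], an error bound [10], or strong variational sufficiency at a multiplier [17]. We know of no earlier lower bound on the local rate under (1.2).

We show that for arbitrary $h$ the cost is governed by one integer $\nu$. It counts the eigenvalues of $H(\bar x,\bar y)$, for a single multiplier $\bar y$, that fall below the growth constant on the subspace

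$$U:=D(\bar x)\cap(-D(\bar x)).$$

Section 2 states our assumptions and defines the condition number $\kappa$. The assumptions follow from (1.2), and also from quadratic growth together with the basic constraint qualification.

Sections 3 and 4 present an algorithm whose subproblems are all convex. Given the constants and a good enough start, it converges Q-superlinearly if $\nu=0$. In general it halves an error bound with $O(n^2+n(25\kappa)^\nu)$ subproblems. We do not assume polyhedrality, partial smoothness, definability, strict complementarity, uniqueness of multipliers or an error bound.

Section 5 shows that, when $\kappa$ and $n$ are large enough, the exponent $\nu$ cannot be lowered, even under (1.2). The bound applies to every method that learns about $h$ only through first-order solutions of subproblems, convex or not. It is an asymptotic bound on a fixed problem, so it persists however close to $\bar x$ the iterates come. Section 6 compares the two bounds and gives a version for finite minimax problems.

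Several ingredients are borrowed. The passage to a finite valued function is the reduction theorem of [7]. The subspace $U$ is that of Lemaréchal, Oustry and Sagastizábal [15], and its estimation from nearby subgradients has been studied in [9]. The semidefinite relaxation is Shor's [18]. Vavasis [19] used a grid on a negative eigenspace in global quadratic programming. Hiding the solution in one of many cells is a standard device for lower bounds [16]; see [14] for a recent use with Lipschitz functions.

All norms are Euclidean or operator norms unless stated otherwise, and $\mathbb B$ is the closed unit ball. We write $P_S$ for the orthogonal projector onto a subspace $S$, and $\mathbb S^n$ for the symmetric matrices with the trace inner product. For $G\succeq0$ we put $|w|_G^2:=\langle Gw,w\rangle$. The vector $F''(x)[X]$ has components $\langle\nabla^2F_i(x),X\rangle$. A set is $\delta$-separated if its distinct points are at least $\delta$ apart. By comparison of volumes, a maximal $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^k$ has between $(R/\delta)^k$ and $(1+2R/\delta)^k$ points.

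## 2. Reduction to the finite valued case

For $\alpha>0$ let

$$h_\alpha(z):=\inf_w\{h(w)+\alpha^{-1}|z-w|\},\qquad f_\alpha:=h_\alpha\circ F.$$

We assume that there are constants $\alpha>0$ and $\beta\ge\gamma>0$, an integer $\nu\ge0$, and a multiplier $\bar y\in M(\bar x)$ with $|\bar y|<\alpha^{-1}$, such that the following hold.

**(A1)** $f_\alpha(x)\ge f(\bar x)+\frac\gamma2|x-\bar x|^2$ for all $x$ near $\bar x$.

**(A2)** $\|H(\bar x,y)\|\le\beta$ for all $y\in\partial h(\bar z)\cap\alpha^{-1}\mathbb B$.

**(A3)** The quadratic form $H(\bar x,\bar y)$, restricted to $U$, has at most $\nu$ eigenvalues smaller than $\gamma$.

The *condition number* is $\kappa:=\beta/\gamma\ge1$.

The basic constraint qualification holds at $\bar x$ if $0$ is the only normal $y$ to $\operatorname{dom}h$ at $\bar z$ with $J^Ty=0$. At a local minimizer it has two consequences [7, Theorems 2.1 and 3.1]. First, $M(\bar x)\ne\emptyset$. Second, for any choice of norm in the definition of $h_\alpha$ and all small $\alpha$, the point $\bar x$ is a local minimizer of $f_\alpha$ and $f_\alpha(\bar x)=f(\bar x)$.

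**Proposition 2.1.** *Suppose that either*

(1) *the basic constraint qualification holds at $\bar x$, and $f(x)\ge f(\bar x)+\frac{\gamma_0}2|x-\bar x|^2$ near $\bar x$ for some $\gamma_0>0$; or*

(2) *condition (1.2) holds.*

*Then $M(\bar x)\neq\emptyset$. For each $\bar y\in M(\bar x)$, assumptions (A1)–(A3) hold for suitable $\alpha,\beta,\gamma$, with $\nu$ equal to the number of nonpositive eigenvalues of $H(\bar x,\bar y)$ on $U$.*

**Proof.** It suffices to obtain (A1). It is preserved when $\alpha$ and $\gamma$ decrease, and $\beta$ can be chosen last.

(1) Apply the results just quoted to

$$\tilde h(z,t):=h(z)+t,\qquad\tilde F(x):=\big(F(x),-\tfrac{\gamma_0}2|x-\bar x|^2\big),$$

with the norm $|z|+|t|$. The constraint qualification is inherited, and $\tilde h_\alpha(z,t)=h_\alpha(z)+t$ for $\alpha\le1$. This gives (A1) with $\gamma=\gamma_0$.

(2) For each unit vector $d$ there is either a $y\in\partial h(\bar z)$ with $\langle y,Jd\rangle>0$, or a $y\in M(\bar x)$ with $\langle H(\bar x,y)d,d\rangle>0$. In both cases there is a $c>0$ with $\langle y,F(\bar x+td')-\bar z\rangle\ge ct^2$ for all $d'$ near $d$ and all small $t>0$. Cover the unit sphere by finitely many such neighborhoods, and take $\alpha^{-1}$ larger than the norms of the corresponding vectors $y$. Each of these vectors satisfies $h_\alpha(z)\ge h(\bar z)+\langle y,z-\bar z\rangle$ for all $z$, and (A1) follows. □

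Since $|\bar y|<\alpha^{-1}$, the function $h_\alpha$ is finite, convex and Lipschitz, and $h_\alpha(\bar z)=h(\bar z)$. Moreover $\partial h_\alpha(\bar z)=\partial h(\bar z)\cap\alpha^{-1}\mathbb B$ by [7, Lemma 4.1]. This set has the same affine hull as $\partial h(\bar z)$, because $\bar y$ is interior to the ball. Hence replacing $h$ by $h_\alpha$ does not change $U$. A convex program involving $h_\alpha$ is a convex program involving $h$, with one more vector variable.

In Sections 3 and 4 we therefore write $h$ and $f$ for $h_\alpha$ and $f_\alpha$. We put

$$A:=J^T\partial h(\bar z),\qquad\sigma(w):=\max_{v\in A}\langle v,w\rangle=h'(\bar z;Jw),\qquad P:=P_{U^\perp},\qquad s:=\dim U^\perp.$$

The set $A$ is compact and convex, contains $0$, and spans $U^\perp$. In particular $\sigma(w)=\sigma(Pw)$.

## 3. The algorithm

An iteration starts from a point $x$ and a bound $r$ on its error. It uses $\beta$, $\kappa$, $\nu$ and, if $\nu\ge1$, a fixed vector $y^0$ that approximates $\bar y$.

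**Step 1.** Put $S_0:=\{0\}$ and $v_0:=0$. For $j=1,\dots,n$ do the following. Choose an orthonormal basis of $S_{j-1}^\perp$. For each $b$ among these vectors and their negatives, let $p:=x+\sqrt r\,b$, take $y\in\partial h(F(p))$, and put $g(b):=F'(p)^Ty$. Let $g_j:=g(b)$ for a $b$ that maximizes $\langle g(b),b\rangle$. If the maximum is not positive, leave the loop. Otherwise put

$$S_j:=\operatorname{span}\{g_1,\dots,g_j\},\qquad v_j:=\frac{g_1+\dots+g_j}{j+1}.$$

Steps 2 and 3 are performed for every $j\ge0$ for which $S_j$ has been defined.

**Step 2.** Put $a_j:=x+d$, where $d$ solves

$$\text{minimize}\quad h(F(x)+F'(x)d)-\langle v_j,d\rangle\quad\text{subject to}\quad d\in S_j,\ |d|\le\sqrt r.\tag{3.1}$$

**Step 3.** Let $E_j\subset S_j^\perp$ be spanned by eigenvectors for the $\min\{\nu,n-j\}$ smallest eigenvalues of the form $H(x,y^0)$ restricted to $S_j^\perp$. If $\nu=0$, then $E_j=\{0\}$. Put

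$$G_j:=4\beta P_{E_j}+20\beta\kappa P_{S_j}.$$

Let $\mathcal N_j$ be a maximal $r/(12\kappa)$-separated subset of $E_j\cap r\mathbb B$. For each $a\in a_j+\mathcal N_j$ solve

$$\begin{aligned}&\text{minimize}&&h\big(F(x)+F'(x)d+\tfrac12F''(x)[X]\big)+\tfrac12|x+d-a|_{G_j}^2+\tfrac12\langle G_j,X-dd^T\rangle\\&\text{subject to}&&X\succeq dd^T,\quad\operatorname{tr}X\le r,\end{aligned}\tag{3.2}$$

and record the candidate $x+d$.

**Step 4.** Let $x^+$ be a candidate with the least value of $f$, and put $r^+:=r/2$.

**Remarks.** (1) The last two terms of the objective in (3.2) add up to an affine function of $(d,X)$. So (3.1) and (3.2) are convex programs over compact sets.

(2) Since $|\mathcal N_j|\le(25\kappa)^\nu$, the number of convex programs and evaluations of $h$ or $\partial h$ in one iteration is at most

$$Q:=(n+1)\big(n+1+2(25\kappa)^\nu\big).\tag{3.3}$$

(3) Only the index $j=s$ matters in the analysis. The others are tried because $s$ is unknown.

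From now on $e:=|x-\bar x|\le r$. The symbol $o(1)$ denotes a quantity bounded by a function of $r$ that tends to $0$ as $r\downarrow0$, uniformly in $x$ and in all choices made by the algorithm. We write $o(e)$ for $o(1)e$, and similarly for other powers. All statements are for sufficiently small $r$.

The first lemma says that Step 1 finds $U^\perp$ and, approximately, a point well inside $A$.

**Lemma 3.1.** *The subspace $S_s$ is defined, and $\|P_{S_s}-P\|=o(1)$. There are a constant $c>0$, independent of $x$ and $r$, and a vector $\hat v\in A$ such that $|v_s-\hat v|=o(1)$ and*

$$\sigma(w)\ge\langle\hat v,w\rangle+c|Pw|\quad\text{for all }w.\tag{3.4}$$

**Proof.** The case $s=0$ is trivial, so let $s\ge1$. Outer semi-continuity of $\partial h$ gives $\operatorname{dist}(g(b),A)=o(1)$. The subgradient inequalities for $h$ at $\bar z$ and at $F(p)$ give

$$\sigma(p-\bar x)-O(|p-\bar x|^2)\le f(p)-f(\bar x)\le\langle g(b),p-\bar x\rangle+O(|p-\bar x|^2).$$

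Since $p-\bar x=\sqrt r\,b+O(r)$, it follows that

$$\langle g(b),b\rangle\ge\sigma(b)-O(\sqrt r).$$

By compactness there is a $c_0>0$ such that every subspace of dimension less than $s$ is at distance at least $c_0$ from some point of $A$. So for $j\le s$, one of the vectors $b$ tried at stage $j$ has $\sigma(b)\ge c_0/\sqrt n$. The loop therefore continues, and

$$\operatorname{dist}(g_j,S_{j-1})\ge c_0/(2\sqrt n).$$

The vectors $g_j$ are bounded, so the least singular value of $[g_1\cdots g_s]$ is bounded away from zero. The same is true of $[\hat g_1\cdots\hat g_s]$, where $\hat g_j$ is the point of $A$ nearest to $g_j$. The $\hat g_j$ thus span $U^\perp$, and $\|P_{S_s}-P\|=o(1)$.

The simplex $\operatorname{conv}\{0,\hat g_1,\dots,\hat g_s\}$ lies in $A$ and contains a ball of $U^\perp$, of fixed radius $c$, about its barycenter $\hat v$. This proves (3.4), and $|v_s-\hat v|=o(1)$ is clear. □

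The second lemma says that Step 2 nearly removes the error in the directions along which $f$ has a kink. The tilt by $v_s$ takes the place of strict complementarity.

**Lemma 3.2.** $|P_{S_s}(a_s-\bar x)|=o(e)$.

**Proof.** Write $S:=S_s$ and $a_s=x+d$. By Lemma 3.1, $P$ maps $S$ onto $U^\perp$, and $|Pw|\ge|w|/2$ on $S$. Hence there is a $\hat d\in S$ such that $\hat w:=x+\hat d-\bar x$ lies in $U$ and $|\hat d|\le2e$. This $\hat d$ is feasible in (3.1).

The directional derivatives of the Lipschitz convex function $h$ at $\bar z$ are attained uniformly over bounded sets of directions. Since $\sigma(\hat w)=0$ and $|\hat w|\le3e$,

$$h(F(x)+F'(x)\hat d)=h(\bar z+J\hat w+O(e^2))=f(\bar x)+o(e).$$

On the other hand, $a_s-\bar x=\hat w+(d-\hat d)$. The subgradient inequality at $\bar z$ and (3.4) give

$$\begin{aligned}h(F(x)+F'(x)d)&\ge f(\bar x)+\sigma(d-\hat d)-O(e^2+e|d|)\\&\ge f(\bar x)+\langle\hat v,d-\hat d\rangle+\tfrac c2|d-\hat d|-O(e^2+e|d-\hat d|).\end{aligned}$$

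Comparing the objective values of $d$ and $\hat d$ in (3.1), we obtain

$$\big(\tfrac c2-|v_s-\hat v|-O(e)\big)|d-\hat d|\le o(e).$$

Thus $|d-\hat d|=o(e)$. Finally,

$$P_S(a_s-\bar x)=(P_S-P)\hat w+(d-\hat d)=o(e).\qquad\square$$

## 4. The convergence theorem

If $\nu\ge1$ we require that

$$\|H(\bar x,y^0)-H(\bar x,\bar y)\|\le\gamma/8.\tag{4.1}$$

If $\nu=0$ the algorithm does not use $y^0$, and in the proofs we take $y^0=\bar y$. Write $S:=S_s$, $E:=E_s$, $G:=G_s$ and $H:=H(x,\bar y)$.

**Lemma 4.1.** $H+\frac12G\succeq\frac\gamma2I$.

**Proof.** By Lemma 3.1 and (4.1), the ordered eigenvalues of $H(x,y^0)$ on $S^\perp$ differ from those of $H(\bar x,\bar y)$ on $U$ by at most $\gamma/8+o(1)$. By (A2), (A3) and the choice of $E$, the form $H(x,y^0)+2\beta P_E$ is therefore at least $7\gamma/8-o(1)$ on $S^\perp$. Consequently $H+2\beta P_E$ is at least $3\gamma/4-o(1)$ there.

Let $w=w_1+w_2$ with $w_1\in S^\perp$ and $w_2\in S$. We have $\|H\|\le\beta+o(1)$ and

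$$2\beta|w_1||w_2|\le\tfrac\gamma8|w_1|^2+8\beta\kappa|w_2|^2.$$

Hence

$$\langle(H+\tfrac12G)w,w\rangle\ge\big(\tfrac{5\gamma}8-o(1)\big)|w_1|^2+\big(2\beta\kappa-\beta-o(1)\big)|w_2|^2.$$

Since $2\beta\kappa-\beta\ge\gamma$, the lemma follows. □

**Lemma 4.2.** *Let $(d,X)$ solve (3.2) with $j=s$ and any $a\in\mathbb R^n$. Then*

$$f(x+d)\le f(\bar x)+4\kappa|a-\bar x|_G^2+o(e^2).$$

**Proof.** Put

$$w:=x+d-\bar x,\qquad\Sigma:=X-dd^T\succeq0,\qquad\tau:=|w|^2+\operatorname{tr}\Sigma,\qquad\Delta:=|a-\bar x|_G^2,$$

and let $z$ be the argument of $h$ in (3.2). With $\bar d:=\bar x-x$, the pair $(\bar d,\bar d\bar d^T)$ is feasible. By Taylor's theorem,

$$h(z)+\tfrac12|x+d-a|_G^2+\tfrac12\langle G,\Sigma\rangle\le f(\bar x)+\tfrac12\Delta+o(e^2).\tag{4.2}$$

Let $\phi$ be the second-order Taylor polynomial of $\langle\bar y,F(\cdot)\rangle$ at $x$. Then $\phi(\bar x)=\langle\bar y,\bar z\rangle+o(e^2)$, and $\nabla\phi(\bar x)=o(e)$ because $J^T\bar y=0$. Also $\langle\bar y,z\rangle=\phi(x+d)+\frac12\langle H,\Sigma\rangle$. Therefore

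$$h(z)\ge f(\bar x)+\langle\bar y,z-\bar z\rangle\ge f(\bar x)+\tfrac12\langle H,ww^T+\Sigma\rangle-o(e)|w|-o(e^2).$$

Insert this in (4.2) and use $|x+d-a|_G^2\ge\frac12|w|_G^2-\Delta$. The result is

$$\tfrac12\langle H+\tfrac12G,\,ww^T+\Sigma\rangle\le\Delta+o(e)\sqrt\tau+o(e^2).$$

By Lemma 4.1 the left side is at least $\gamma\tau/4$. Hence

$$\tau\le5\Delta/\gamma+o(e^2).\tag{4.3}$$

Now take $y\in\partial h(F(x+d))$. Since $|d|\le\sqrt r$, outer semi-continuity of $\partial h$ and (A2) give $\|H(x,y)\|\le\beta+o(1)$. Moreover

$$F(x+d)-z=-\tfrac12F''(x)[\Sigma]+o(|d|^2),\qquad|d|^2\le2\tau+2e^2.$$

It follows that

$$f(x+d)\le h(z)+\langle y,F(x+d)-z\rangle\le h(z)+\big(\tfrac\beta2+o(1)\big)\tau+o(e^2).$$

By (4.2) and (4.3), the right side is at most $f(\bar x)+\big(\frac12+\frac52\kappa+o(1)\big)\Delta+o(e^2)$. As $\kappa\ge1$, this proves the lemma. □

**Theorem 4.1.** *Assume (A1)–(A3) and, if $\nu\ge1$, also (4.1). There is an $\bar r>0$ such that, whenever $|x^0-\bar x|\le r_0\le\bar r$, the iterates $x^k$ of the algorithm have the following properties.*

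(1) *$|x^k-\bar x|\le2^{-k}r_0$ for all $k$. Each iteration uses at most $Q$ convex programs and evaluations, with $Q$ as in (3.3).*

(2) *If $\nu=0$, then $|x^{k+1}-\bar x|\le\varepsilon_k|x^k-\bar x|$ with $\varepsilon_k\to0$. In this case each iteration solves at most $2(n+1)$ convex programs, and no multiplier estimate is needed.*

**Proof.** Consider one iteration with $e\le r$. Choose $\eta\in\mathcal N_s$ within $r/(12\kappa)$ of $P_E(\bar x-x)$, and let $a:=a_s+\eta$. Since $a_s-x\in S$ and $S\perp E$,

$$P_E(a-\bar x)=\eta-P_E(\bar x-x),\qquad P_S(a-\bar x)=P_S(a_s-\bar x).$$

By Lemma 3.2,

$$|a-\bar x|_G^2=4\beta|P_E(a-\bar x)|^2+o(e^2).$$

Every candidate lies within $r+\sqrt r$ of $\bar x$, so (A1) applies to $x^+$. Step 4 and Lemma 4.2 give

$$\tfrac\gamma2|x^+-\bar x|^2\le f(x^+)-f(\bar x)\le16\kappa\beta|P_E(a-\bar x)|^2+o(e^2).$$

Thus

$$|x^+-\bar x|^2\le32\kappa^2|P_E(a-\bar x)|^2+o(e^2)\le\tfrac29r^2+o(e^2).$$

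For small $r$ the right side is at most $r^2/4$, and (1) follows by induction. If $\nu=0$, then $P_E=0$ and $|x^+-\bar x|=o(e)$. Since $r_k\to0$, this proves (2). □

## 5. The lower bound

We first specify what a method may ask about $h$.

**Definition 5.1.** An *answer for $h$* is a triple $(z,y,h(z))$ with $y\in\partial h(z)$. A *query* is a set $\Gamma\subset\mathbb R^m\times\mathbb R^m\times\mathbb R$ that contains an answer for every Lipschitz convex function on $\mathbb R^m$. An *oracle for $h$* assigns to each query an answer for $h$ lying in it. A *method* knows $F$. It chooses each query, and its estimate $x^k$ after $k$ queries, as arbitrary functions of the answers received so far.

Evaluating $h$ and a subgradient at a point is a query. More generally, consider a subproblem

$$\text{minimize}\quad h(\Phi(w))+\psi(w)+g(w),$$

where $\Phi$ and $\psi$ are $C^1$ and $g$ is proper, lower semi-continuous and convex. Suppose that it has a solution for every Lipschitz convex $h$, as it does when $\operatorname{dom}g$ is compact. Then

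$$\Gamma:=\{(\Phi(w),y,\eta):\ 0\in\Phi'(w)^Ty+\nabla\psi(w)+\partial g(w),\ \eta\in\mathbb R\}$$

is a query. If $\Phi$ is affine and $\psi$ is convex, an answer supplies an exact primal-dual solution. Otherwise it supplies a stationary point.

The model thus covers prox-linear steps, trust region SQP steps with any Hessian, and the programs (3.1) and (3.2). In this section $x^k$ is indexed by queries rather than iterations.

### The problems

Fix $\nu\ge1$, $\kappa\ge10^5$ and $n\ge\nu\log_2(2\kappa)$. Put $\mu:=n-\nu$, so that $2^\mu\ge\kappa^\nu$, and write $x=(x',x'')\in\mathbb R^\nu\times\mathbb R^\mu$. Let

$$F(x):=(x,\tfrac12xx^T)\in\mathbb R^n\times\mathbb S^n,\qquad\rho:=\frac{100}{\sqrt\kappa},\qquad\theta:=\frac{900}\kappa,\qquad p:=(8\theta)^\nu.$$

Then $\rho^2\le0.1$, $\theta\le0.009$ and $p\le0.072$.

Let $Y_0:=\operatorname{diag}(-\kappa I_\nu,I_\mu)$. Let $\mathcal Y$ be the compact convex set of matrices

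$$Y=(1-t)Y_0+t\big(I-(\kappa+1)(I-W)\big),\qquad0\le t\le1,\quad W\succeq0,\quad\operatorname{tr}W=1.\tag{5.1}$$

Each has norm at most $\kappa$. Since $\operatorname{tr}Y=\mu-\kappa\nu-t(\kappa+1)(\mu-1)$, the number $t=t(Y)$ is an affine function of $Y$. For $d=(d',d'')$ we have

$$\langle Yd,d\rangle=|d''|^2+t|d'|^2-(1-t)\kappa|d'|^2-t(\kappa+1)\langle(I-W)d,d\rangle,\tag{5.2}$$

where $I-W\succeq0$.

Next we choose a random nested sequence of cells. Let

$$K_0:=\{x:|x'|\le1,\ |x''|\le\rho\}.$$

Let $\Omega'$ be a maximal $4\theta$-separated subset of $\frac12\mathbb B\subset\mathbb R^\nu$. Let $\Omega''$ be a maximal $\rho/4$-separated subset of $\frac\rho2\mathbb B\subset\mathbb R^\mu$. Then $|\Omega'|\ge1/p$ and $|\Omega''|\ge2^\mu\ge\kappa^\nu$. Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\Omega'\times\Omega''$, and put

$$K_j:=\sum_{i=1}^j\theta^{i-1}\omega_i+\theta^jK_0.$$

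These sets decrease to a single point $\bar x$.

We identify an affine function $\ell(x,X)=c+\langle v,x\rangle+\langle Y,X\rangle$ with the quadratic $q:=\ell\circ F$, whose Hessian is $Y$. For $0\le j\le\infty$, let $C_j$ be the set of these functions for which $|v|\le2\kappa$, $Y\in\mathcal Y$, and

$$q\le2\theta^{2i}\big(\rho^2+t(Y)\big)\ \text{ on }K_i\quad\text{for every integer }i\text{ with }0\le i\le j.\tag{5.3}$$

Define

$$h_j:=\sup_{\ell\in C_j}\ell,\qquad h:=h_\infty.$$

Each $C_j$ is nonempty, closed and convex, and is stable under decreasing $c$. On $C_j$ the slope $(v,Y)$ is bounded and $c$ is bounded above. So $h_j$ is finite, convex and Lipschitz, and by biconjugation $C_j$ is exactly its set of affine minorants.

An answer $(z,y,\eta)$ for $h_i$ therefore determines the element $\ell:=\eta+\langle y,\cdot-z\rangle$ of $C_i$. If $j\ge i$ and $\ell\in C_j$, then $\ell\le h_j\le h_i$ with equality at $z$. In that case the same triple is an answer for $h_j$.

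**Lemma 5.1.** *For every choice of $\omega_1,\omega_2,\dots$, the function $f=h\circ F$ satisfies $f(\bar x)=0$ and $f(x)\ge\frac12|x-\bar x|^2$ on $\mathbb R^n$. Moreover,*

$$\max_{y\in M(\bar x)}\langle H(\bar x,y)d,d\rangle\ge|d|^2\quad\text{for all }d\in\mathbb R^n,\tag{5.4}$$

*and (A1)–(A3) hold with $\gamma=1$ and $\beta=\kappa$.*

**Proof.** For $Y\in\mathcal Y$ let $q_Y(x):=\frac12\langle Y(x-\bar x),x-\bar x\rangle$. Its linear coefficient is $v=-Y\bar x$, so $|v|\le2\kappa$. If $x\in K_i$ and $d=x-\bar x$, then (5.2) gives

$$q_Y(x)\le\tfrac12\big(|d''|^2+t|d'|^2\big)\le2\theta^{2i}(\rho^2+t).$$

Thus $q_Y\in C_\infty$.

Letting $i\to\infty$ in (5.3) shows that $q(\bar x)\le0$ for all $q\in C_\infty$. Hence $f(\bar x)=0$. Consequently $y:=(-Y\bar x,Y)$ belongs to $M(\bar x)$, and $H(\bar x,y)=Y$. Taking $t=1$ and $W=dd^T/|d|^2$ gives (5.4) and the growth inequality.

Choose $\alpha^{-1}$ larger than the Lipschitz constant of $h$, so that $h_\alpha=h$. Then (A1) holds. Every subgradient of $h$ has its matrix part in $\mathcal Y$, which gives (A2). Finally, (A3) holds for $\bar y=(-Y_0\bar x,Y_0)$ by eigenvalue interlacing. □

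The next lemma shows that a single answer is unlikely to be invalidated by the choice of the next cell.

**Lemma 5.2.** *Fix $\omega_1,\dots,\omega_j$, a quadratic $q\in C_j$, and a point $\hat x\in\mathbb R^n$. Each of the following events has probability at most $p$ over the choice of $\omega_{j+1}$:*

(1) *$q$ is positive somewhere on $K_{j+1}$;*

(2) *$\operatorname{dist}(\hat x,K_{j+1})<\theta^{j+1}$.*

**Proof.** Map $K_j$ onto $K_0$ by a translation and a dilation, and divide $q$ by $\theta^{2j}$. This leaves the Hessian $Y$ unchanged. We may thus assume that $q\le2(\rho^2+t)$ on $K_0$, that the next cell is $\omega+\theta K_0$, and that the distance in (2) is $\theta$.

Event (2) requires $|\hat x'-\omega'|<2\theta$. This holds for at most one $\omega'\in\Omega'$, so its probability is at most $p$.

For (1), let $\Pi:=\{x\in K_0:q(x)>0\}$. Take two points of $\Pi$ with difference $d$. At their midpoint $q$ exceeds $-\frac18\langle Yd,d\rangle$, so

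$$-\langle Yd,d\rangle\le16(\rho^2+t).$$

Since $|d'|\le2$ and $|d''|\le2\rho$, identity (5.2) gives

$$(1-t)\kappa|d'|^2+t(\kappa+1)\langle(I-W)d,d\rangle\le20(\rho^2+t).\tag{5.5}$$

*Case $t\le\rho^2$.* By (5.5), $|d'|^2\le80\rho^2/\kappa\le\theta^2$. So the projection of $\Pi$ on $\mathbb R^\nu$ has diameter at most $\theta$. It meets the ball $\omega'+\theta\mathbb B$ for at most one $\omega'\in\Omega'$, and the probability is at most $p$.

*Case $t>\rho^2$.* Let $u$ be a unit eigenvector of $W$ for its largest eigenvalue. The other eigenvalues are at most $\frac12$, so $I-W\succeq\frac12(I-uu^T)$. By (5.5), the component of $d$ orthogonal to $u$ has norm at most $\sqrt{80/\kappa}\le0.09\rho$. Hence $\Pi$ lies within $0.09\rho$ of a line, and so does its projection on $\mathbb R^\mu$.

If $\omega+\theta K_0$ meets $\Pi$, then $\omega''$ is within $0.1\rho$ of the latter line. The projections onto that line of two such points of $\Omega''$ are at least

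$$\rho\sqrt{0.25^2-0.2^2}=0.15\rho$$

apart, and all these projections lie in an interval of length $\rho$. There are thus at most seven such points. The probability is at most $7\kappa^{-\nu}\le p$. □

### The oracle

For each finite $i$, each value of $(\omega_1,\dots,\omega_i)$ and each query $\Gamma$, fix an answer for $h_i$ in $\Gamma$. Call it the *$i$-th proposal*.

For finite $j$, the oracle $\mathcal O_j$ returns the first of the proposals $0,\dots,j$ whose quadratic belongs to $C_j$. The $j$-th proposal always qualifies. The oracle $\mathcal O$ returns the first proposal whose quadratic belongs to $C_\infty$, or a fixed answer for $h$ in $\Gamma$ if there is none. By the observation preceding Lemma 5.1, these are oracles for $h_j$ and $h$. They satisfy

$$\text{if the quadratic returned by }\mathcal O_j\text{ is }\le0\text{ on }K_{j+1},\text{ then }\mathcal O\text{ returns the same answer.}\tag{5.6}$$

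Indeed, that quadratic then satisfies (5.3) for all $i$. The earlier proposals lie outside $C_j$, and hence outside $C_\infty$.

**Theorem 5.1.** *Let $\nu\ge1$, $\kappa\ge10^5$ and $n\ge\nu\log_2(2\kappa)$, and put*

$$N:=\frac{(\kappa/7200)^\nu}{16\log_2\kappa}.$$

*The random problem constructed above always satisfies (1.2), the basic constraint qualification, and (A1)–(A3) with condition number $\kappa$. Every method run with the oracle $\mathcal O$ satisfies, with probability one,*

$$\liminf_{k\to\infty}|x^k-\bar x|^{1/k}\ge2^{-1/N}.$$

**Remark.** The problem and the oracle do not depend on the method. So the conclusion holds for each seed of a randomized method. Also, a single problem defeats any countable family of methods at once. For example, it defeats a given algorithm started from every rational choice of $(x^0,y^0,r_0)$, however close to the solution.

**Proof of Theorem 5.1.** The first assertion follows from Lemma 5.1 and the finiteness of $h$. Put $T:=\lfloor1/(4p)\rfloor\ge1/(8p)$.

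We define integers $0=k_0\le k_1\le\cdots$ such that $k_j$, and the first $k_j$ answers of the true run, depend only on $\omega_1,\dots,\omega_j$. Given $k_j$, continue the run from those answers for $T$ more queries, using $\mathcal O_j$ in place of $\mathcal O$. This simulation depends only on $\omega_1,\dots,\omega_j$. It produces $T$ quadratics in $C_j$ and $T$ estimates $x^k$ with $k_j\le k<k_j+T$.

Call stage $j$ *slow* if all these quadratics are nonpositive on $K_{j+1}$ and all these estimates are at distance at least $\theta^{j+1}$ from $K_{j+1}$. If the stage is slow, then by (5.6) the simulation coincides with the true run, and we put $k_{j+1}:=k_j+T$. Otherwise we put $k_{j+1}:=k_j$. In both cases the required dependence is preserved.

By Lemma 5.2, conditionally on $\omega_1,\dots,\omega_j$, stage $j$ is slow with probability at least $1-2Tp\ge\frac12$. The strong law for bounded martingale differences (see, e.g., [8]) gives $\liminf_j k_j/j\ge T/2$ almost surely.

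On this event every $k$ satisfies $k_j\le k<k_j+T$ for some slow stage $j$, and $j\le(2+o(1))k/T$ as $k\to\infty$. Since $\bar x\in K_{j+1}$, we have $|x^k-\bar x|\ge\theta^{j+1}$. Therefore

$$\liminf_{k\to\infty}|x^k-\bar x|^{1/k}\ge\theta^{2/T}\ge\kappa^{-16p}=2^{-1/N}.\qquad\square$$

## 6. A comparison of the two bounds

Consider the problems satisfying (A1)–(A3) with $\nu\ge1$, $\kappa\ge10^5$ and $n\ge\nu\log_2(2\kappa)$. By Theorems 4.1 and 5.1, the optimal worst-case asymptotic number of queries per halving of the error lies between

$$\frac{(\kappa/7200)^\nu}{16\log_2\kappa}\qquad\text{and}\qquad(n+1)\big(n+1+2(25\kappa)^\nu\big).$$

For fixed $\nu$ and $n=\lceil\nu\log_2(2\kappa)\rceil$, this number is $\kappa^{\nu+o(1)}$ as $\kappa\to\infty$.

The upper bound does not use (1.2), while the lower bound holds under its strong form (5.4). So, for given $\nu$ and $\kappa$, condition (1.2) yields no better exponent than quadratic growth alone. Taking $\kappa=10^5$ and $\nu=\lfloor n/18\rfloor$ gives the following.

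**Corollary 6.1.** *In the model of Definition 5.1, for $n\ge18$, no method with a bounded number of queries per iteration converges locally superlinearly on all problems satisfying (1.2). Even with the condition number fixed at $10^5$, the worst-case asymptotic cost of halving the error is at least $13^{\lfloor n/18\rfloor}/266$ queries.* □

The situation is different when one multiplier suffices.

**Corollary 6.2.** *Let $h$ be any proper lower semi-continuous convex function and let $F$ be $C^2$. With suitable constants $\alpha,\beta,\gamma$, the algorithm converges locally and Q-superlinearly to $\bar x$ in each of the following cases:*

(1) *the basic constraint qualification and quadratic growth hold at $\bar x$, and $H(\bar x,\bar y)$ is positive definite on $U$ for some $\bar y\in M(\bar x)$;*

(2) *condition (1.2) holds with one multiplier for all directions;*

(3) *condition (1.2) holds, and $M(\bar x)$ is a point or a bounded segment.*

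**Proof.** Cases (1) and (2) follow from Proposition 2.1 and Theorem 4.1.

For (3), let $H_1,H_2$ be the Hessians at the ends of the segment. By compactness there is a $c>0$ with $\max_i\langle H_id,d\rangle\ge c|d|^2$ on $U$. Yuan's lemma [20] states that if the maximum of two quadratic forms is nonnegative, then some convex combination of them is positive semidefinite. Apply it on $U$ to $H_1-cI$ and $H_2-cI$. This gives a multiplier for which $\nu=0$. □

The function $h$ of Section 5 has structure at infinitely many scales. For any finite number of queries, however, an ordinary minimax problem is already hard.

**Corollary 6.3.** *Let $\nu,\kappa,n,F$ and $N$ be as in Section 5. For every method and every $k$ there are a polyhedral function $\tilde h$ and an oracle for it with the following properties. The function $\tilde h\circ F$, a maximum of finitely many quadratics, has a minimizer $\bar x\in K_0$. At $\bar x$ it satisfies (1.2) and (A1)–(A3) with $\gamma=\frac12$ and $\beta=\kappa$, and (A1) holds on all of $\mathbb R^n$. Yet*

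$$|x^k-\bar x|\ge\kappa^{-1}2^{-k/N}.$$

**Proof.** Choose $\omega_1,\omega_2,\dots$ successively so that every stage in the proof of Theorem 5.1 is slow. Then

$$|x^k-\bar x|\ge\theta^{\lfloor k/T\rfloor+1}\ge\kappa^{-1}2^{-k/N}.$$

By compactness of the sphere, there is a finite set $\mathcal Y'\subset\mathcal Y$ containing $Y_0$ such that $\max_{Y\in\mathcal Y'}\langle Yd,d\rangle\ge\frac12|d|^2$ for all $d$. Let $\tilde h$ be the maximum of the affine functions belonging to the first $k$ answers and to the quadratics $q_Y$, $Y\in\mathcal Y'$.

Since $\tilde h\le h$, these $k$ answers are also answers for $\tilde h$. We let the oracle return them, so the method produces the same $x^k$. The remaining assertions follow as in Lemma 5.1. □

Thus the superlinear convergence theorems of nonlinear programming have no counterpart, in this model, that is uniform in the number of constraints. Fast convergence can be postponed for arbitrarily many queries while the dimension and the second-order constants stay fixed.

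## 7. Final comment

For methods that treat $h$ as a black box, the question raised in [7] has a two-part answer. Under (A1), a superlinear theory with convex subproblems exists for every $h$ as soon as one multiplier has a positive definite Hessian on $U$. A maximum over multipliers still certifies optimality, but it does not make the minimizer cheap to find: the worst-case cost of each further digit grows like $\kappa^\nu$, up to the factors displayed in Section 6.

The results have limits. Subproblems are assumed to be solved exactly, and we give no rate for the sequence $\varepsilon_k$ in Theorem 4.1. The lower bound is a worst-case statement for large $\kappa$. It does not apply to methods that exploit an explicit description of $h$ or solve nonconvex subproblems globally. We do not know the optimal cost when $\nu\ge1$ and $\kappa$ is small, nor whether the factor $\log_2\kappa$ in the lower bound can be removed.
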